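\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Envy-Freeness up to Added Goods:\\ Thresholds and Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EFX+ requires that an agent's envy disappear once any good of the envied bundle is copied into her own. Neoh and Teh introduced this notion and showed that it can be unattainable for non-additive valuations. We ask whether it helps to let the agent choose the good, or even choose $k$ goods (EF$k$+). For monotone valuations, removing one chosen good always suffices. We show that no fixed number of added goods does. For every $k$ and every sufficiently large number $n$ of agents, an EF$k$+ allocation of $m$ goods is guaranteed exactly when $m\le k(n+1)$, under both monotone and submodular valuations. Beyond this threshold, the best approximation factor for subadditive valuations is exactly $\frac12$. When $m/n$ tends to infinity but is $o(\log n)$, an agent may have to copy $(1-o(1))m/n$ goods, whereas $2\sqrt{\lceil m/n\rceil\ln n}$ copies always suffice. For EFX+ itself, with $m>n\ge4$, the best factor is $\frac12$ for matroid-rank, submodular and subadditive valuations alike.
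\end{abstract}

\section{Introduction}

Assigning course seats to students and dividing an estate among heirs are both problems of \emph{fair division} with indivisible goods. In such problems one would like the outcome to be \emph{envy-free}, so that nobody prefers another agent's bundle to her own. A single good wanted by two agents makes this impossible, and so one asks instead that envy vanish after a small hypothetical change.

The usual change is to \emph{remove} a good from the envied bundle. \emph{Envy-freeness up to any good (EFX)} demands that every good do the job \citep{caragiannis2019}, and \emph{envy-freeness up to one good (EF1)} demands that some good do so \citep{lipton2004,budish2011}. For monotone valuations, the existence of both is now understood. With $n\ge3$ agents and $m$ goods, EFX is guaranteed exactly when $m\le n+4$ \citep{akrami2026,cui2026}, while EF1 is guaranteed for all $n$ and $m$.

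\citet{neoh2025} proposed \emph{EFX+}, in which a copy of the good is \emph{added} to the envious agent's bundle instead. The two operations agree for additive valuations, but not in general. Suppose that a collector values a set of books by the largest number of volumes from a single series. She owns one volume of one series, and her neighbor owns two volumes of another. Removing either of his books ends her envy, while copying either of them changes nothing. Neoh and Teh proved that EFX+ allocations exist for two agents and can fail to exist for three agents and four goods.

When EFX fails, one falls back on EF1. This suggests a question: \emph{If the envious agent may choose which goods of the envied bundle to copy, how many copies does she need?} We call an allocation \emph{EF$k$+} if $k$ copies suffice for every pair of agents. There are two reasons to study this number.
\begin{itemize}
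\item It locates the cause of the failure of EFX+. If the cause were only the word ``any'', as it is for EFX, then EF1+ allocations would always exist.
\item It measures envy as a compensation. It is the number of a neighbor's goods that an agent would need in order to be as well off as with the neighbor's entire bundle.
\end{itemize}

\subsection{Our Contributions}

Table~\ref{tab:summary} gives the thresholds and approximation factors that we obtain.

\begin{table}[h]
\centering
\begin{tabular}{l|c|l||c|c}
Property & Threshold $m^*$ & Valuations & $m\le m^*$ & $m>m^*$\\ \hline\hline
EF$k$+ & $k(n+1)$ & Monotone & $1$ & $0$\\
($n\ge n_0(k)$) & & Subadditive & $1$ & $1/2$\\
 & & Submodular & $1$ & in $[1/2,1)$\\ \hline
EFX+ & $n$ & Monotone & $1$ & $0$\\
($n\ge4$) & & Subadditive & $1$ & $1/2$\\
 & & Submodular or matroid-rank & $1$ & $1/2$
\end{tabular}
\caption{The best approximation factor that complete allocations can guarantee for $n$ agents and $m$ goods. An entry of $1$ means that the exact property can always be met.}
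\label{tab:summary}
\end{table}

In Section~\ref{sec:efk}, we give an explicit instance with $30$ agents and $32$ goods that has no EF1+ allocation. We then prove our main result: for every $k$ and all sufficiently large $n$, EF$k$+ is guaranteed if and only if $m\le k(n+1)$. Every balanced allocation is trivially EF$k$+ for $k=\lceil m/n\rceil$, since an agent can copy a whole bundle. Thus, when $m/n$ is bounded and $n$ is large, no method improves on this trivial guarantee by more than one good. The trivial guarantee remains asymptotically optimal when $m/n$ grows more slowly than $\log n$, and it stops being so when $m/n$ grows faster. We also show that the origin of the copied goods is the obstacle: if the good may come from \emph{any} bundle, one copy always suffices.

In Section~\ref{sec:efx}, we determine the best approximation of EFX+ for $m>n\ge4$. The factor $\frac12$ is attainable for all subadditive valuations, and it cannot be improved even for rank functions of partition matroids of rank two.

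In Section~\ref{sec:approx}, we consider approximate EF$k$+. For subadditive valuations and large $n$, the best factor drops from $1$ to $\frac12$ at the threshold. Beyond it, $k$ chosen goods give no better guarantee than one arbitrary good. For submodular valuations, no factor above $1-\frac1{4k}$ holds for all $n$ and $m$, but $O(\varepsilon^{-2}\log n)$ copies always achieve the factor $1-\varepsilon$.

Our negative results for EF$k$+ require many agents. We do not determine the number of copies needed when $n\ge3$ is fixed and $m$ grows.

\subsection{Further Related Work}

Copying a good is familiar from weighted fair division \citep{chakraborty2021,chakraborty2022}. The closest work there is that of \citet{montanari2024}, whose notion TWEF$(0,1)$ coincides with EF1+ when all weights are equal. They observe that it can fail for submodular valuations with \emph{unequal} weights, and their analysis of picking sequences implies that $\frac12$-EF1+ allocations exist for submodular valuations. To our knowledge, exact existence with equal weights had not been settled. \citet{aleksandrov2020} compares adding and removing items when items may be goods or bads, and \citet{bentert2025} repair a given allocation with goods from an outside pool.

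For EFX with subadditive valuations, the factor $\frac12$ is attainable \citep{plaut2020} and no factor above $2^{-1/6}$ can be guaranteed \citep{mackenzie2026,akrami2026}. These counterexamples do not by themselves say anything about EF$k$+, which does not imply EFX.

\section{Preliminaries}\label{sec:prelim}

Write $[z]=\{1,\dots,z\}$. An \emph{instance} has a set $N=[n]$ of $n\ge2$ agents, a set $G$ of $m\ge1$ goods, and a valuation $v_i:2^G\to\mathbb R_{\ge0}$ for each agent $i$. All valuations are monotone and satisfy $v_i(\emptyset)=0$. We write $S+g$ for $S\cup\{g\}$. A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is \emph{submodular} if $v(S+g)-v(S)\ge v(T+g)-v(T)$ whenever $S\subseteq T$ and $g\notin T$. It is \emph{matroid-rank} if it is submodular and all these marginal values lie in $\{0,1\}$. Each of the three classes contains the next.

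An \emph{allocation} $\mathcal A=(A_1,\dots,A_n)$ is a partition of all the goods into possibly empty bundles. A \emph{partial} allocation may leave goods over. Algorithms access valuations through value queries. An allocation is EFX if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $i,j\in N$ and $g\in A_j$. In the next two definitions, $\alpha\in[0,1]$, and the prefix is dropped when $\alpha=1$.

\begin{definition}[EFX+]
An allocation is \emph{$\alpha$-EFX+} if $v_i(A_i+g)\ge\alpha\, v_i(A_j)$ for all $i,j\in N$ and $g\in A_j$.
\end{definition}

\begin{definition}[EF$k$+]
Let $k$ be a positive integer. An allocation is \emph{$\alpha$-EF$k$+} if for all $i,j\in N$ there is a set $S\subseteq A_j$ with $|S|\le k$ and $v_i(A_i\cup S)\ge\alpha\, v_i(A_j)$.
\end{definition}

An $\alpha$-EFX+ allocation is $\alpha$-EF$k$+ for every $k$. Let $\kappa(n,m)$ be the least positive $k$ such that every instance with $n$ agents and $m$ goods has an EF$k$+ allocation. Given a property, a class of valuations, $n$ and $m$, the \emph{best factor} is the supremum of those $\alpha$ that can be achieved in every such instance.

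We use two standard reductions. The second is an ordinal argument of the kind used for EFX by \citet{akrami2026}. Proofs that do not appear in the text are in the appendix.

\begin{lemma}\label{lem:reductions}
\emph{(i)} Adding dummy goods, which all valuations ignore, preserves each of the valuation classes above. Deleting these goods from an $\alpha$-EF$k$+ or $\alpha$-EFX+ allocation preserves that property.

\emph{(ii)} If an instance has no EF$k$+ allocation, then neither does some submodular instance with the same agents and goods.
\end{lemma}

In particular, $\kappa(n,m)$ is nondecreasing in $m$, and it is unchanged if only submodular valuations are allowed.

\section{EF$k$+}\label{sec:efk}

We start with a counterexample for $k=1$. Each agent sorts the goods into two series, like the collector above. Whatever the allocation, some agent with a single good sees a pair from each series in other agents' hands.

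\begin{proposition}\label{prop:explicit}
When $n=30$ and $m=32$, an EF1+ allocation need not exist.
\end{proposition}

\begin{proof}
The goods are the vectors of $\mathbb F_2^5$, and the agents are any $30$ of the $31$ nonzero linear functionals on this space. For an agent $x$, let $v_x(S)=2|S|+1$ if $x$ takes the same value on two distinct goods of $S$, and let $v_x(S)=2|S|$ otherwise. Larger sets are strictly more valuable. Hence bundle sizes in an EF1+ allocation differ by at most one, and there are $28$ singletons and two pairs $\{a,b\}$ and $\{c,d\}$.

Since $a,b,c,d$ are distinct, $a+c$ is not in the span $\{0,\,a+b,\,c+d,\,a+b+c+d\}$ of $a+b$ and $c+d$. The three linear conditions
\[
x(a+b)=0,\qquad x(c+d)=0,\qquad x(a+c)=1
\]
are therefore consistent. They have at least $2^{5-3}=4$ solutions, all nonzero. At least three solutions are agents, so some solution $x$ holds a singleton $\{e\}$. We have $x(a)=x(b)\ne x(c)=x(d)$, and by symmetry we may assume $x(e)\ne x(a)$. Then $v_x(\{e,a\})=v_x(\{e,b\})=4<5=v_x(\{a,b\})$, which violates EF1+.
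\end{proof}

This instance has $m=n+2$. The next result shows that no smaller surplus of goods would do.

\begin{proposition}\label{prop:upper}
When $m\le k(n+1)$, an EF$k$+ allocation exists and can be computed in polynomial time.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reductions}(i), assume $m=k(n+1)$. Split the goods into blocks $B_0,B_1,\dots,B_n$ of size $k$. In turn, each agent $i\in[n-1]$ takes a remaining block $B\ne B_0$ that maximizes $v_i(B\cup B_0)$. Agent $n$ receives $B_0$ and the last block.

A bundle $A_j$ with $j<n$ has $k$ goods, so it can be copied entirely. Against $A_n$, agent $i<n$ copies $B_0$. The last block was available at her turn, so $v_i(A_i\cup B_0)\ge v_i(A_n)$.
\end{proof}

We now show that one more good is too many when $n$ is large. The idea is to have $k+1$ bundles of size $k+1$, each drawn from a different series. An agent with $k$ goods owns nothing from one of these series, and $k$ copies do not let her catch up. The difficulty is that the valuations must be fixed first and must defeat every allocation, including the unbalanced ones.

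The following lemma supplies the series, which we represent as colors. Given an integer $s$, call a bundle and its owner \emph{rich} if the bundle has more than $s$ goods, and \emph{poor} otherwise.

\begin{lemma}\label{lem:coloring}
Let $s,t,L$ be positive integers with $L>s$. Let $\Gamma$ be a set of $q$ colors, and let $\varphi:[t]\times\{s+1,\dots,L\}\to\Gamma$ be any function. Suppose that
\begin{equation}\label{eq:large}
sn<m\le sn+\tfrac n2\qquad\text{and}\qquad n\ge4t(s+1)\,q^{tL}\ln(3nm^L).
\end{equation}
Then there are colorings $\chi_1,\dots,\chi_n:G\to\Gamma$ with the following property. Take any allocation whose bundles have size at most $L$. Let $\rho$ be its number of rich agents, and let $\tau=\min\{t,\rho\}$. Then there are a poor agent $i$ and distinct rich bundles $X_1,\dots,X_\tau$ such that
\[
\chi_i(g)=\varphi(c,|X_c|)\qquad\text{for all $c\in[\tau]$ and $g\in X_c$.}
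\]
\end{lemma}

\begin{proof}
Choose all colors $\chi_i(g)$ independently and uniformly. In any allocation, $\rho\ge1$ because $m>sn$. Also $\rho(s+1)\le m\le(s+\frac12)n$, so at least $\frac n{2(s+1)}$ agents are poor.

The required property depends only on the \emph{rich part} of the allocation, meaning the rich agents together with their bundles. A rich bundle can be specified by its owner and a list of $L$ goods, with repetitions allowed. Hence there are at most $(nm^L)^\rho$ rich parts with $\rho$ rich agents.

Fix one of them. From its bundles form $\lfloor\rho/\tau\rfloor\ge\frac\rho{2t}$ disjoint lists of $\tau$ bundles each. A given poor agent colors a given list as required with probability at least $q^{-tL}$. These events, over all poor agents and all lists, are independent, because they concern disjoint sets of variables $\chi_i(g)$. By~\eqref{eq:large}, the probability that none of them occurs is at most
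\[
\exp\Bigl(-q^{-tL}\cdot\frac\rho{2t}\cdot\frac n{2(s+1)}\Bigr)\le(3nm^L)^{-\rho}.
\]
A union bound over all rich parts gives a total failure probability of at most $\sum_{\rho\ge1}3^{-\rho}<1$.
\end{proof}

To reach the exact threshold, we let each color carry a \emph{quota}. Quotas handle allocations that put the surplus goods into fewer but larger bundles.

\begin{lemma}\label{lem:quota}
There is an absolute constant $C$ for which the following holds. Let $L>s\ge1$ be integers, let $n\ge L^{CsL}$, and let $m=s(n+1)+1$. Then every allocation has a poor agent. Moreover, there are a set $\Gamma$ of colors, integer quotas $\theta(\gamma)\ge s+1$ for $\gamma\in\Gamma$, and colorings $\chi_1,\dots,\chi_n:G\to\Gamma$ such that every allocation whose bundles have size at most $L$ has a poor agent $i$, a bundle $X$ and a color $\gamma$ satisfying:
\begin{enumerate}
\item[(a)] $X$ consists of exactly $\theta(\gamma)$ goods, all of color $\gamma$ under $\chi_i$;
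\item[(b)] $A_i$ contains at most $\theta(\gamma)-s-1$ goods of color $\gamma$ under $\chi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=s+1$ and $\Gamma=[t]\times\{s+1,\dots,L\}$. Let $\varphi$ be the identity, and put $\theta(c,\ell)=\ell$. We have $t\le L$, $q\le L^2$ and $m=sn+s+1$. The right-hand side of the last inequality in~\eqref{eq:large} is thus at most $L^{O(sL)}\ln n$. So~\eqref{eq:large} holds if $C$ is large enough. In particular $m<(s+1)n$, and some agent is always poor.

Take the colorings of Lemma~\ref{lem:coloring}. Given an allocation, take $i$ and $X_1,\dots,X_\tau$ from that lemma. We claim that
\[
\sum_{c=1}^\tau(|X_c|-s)\ge s+1.
\]
If $\tau=s+1$, this holds because each term is at least $1$. Otherwise the list contains every rich bundle, and the sum is at least $m-sn=s+1$.

The colors $(c,|X_c|)$ are distinct, and $|A_i|\le s$. Hence, for some $c$, the bundle $A_i$ has fewer than $|X_c|-s$ goods of color $(c,|X_c|)$. Set $X=X_c$ and $\gamma=(c,|X_c|)$.
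\end{proof}

We can now prove the lower bound, in a form that also covers approximations.

\begin{theorem}\label{thm:lower}
For every $k$ there is $n_0(k)=(2k)^{O(k^2)}$ such that, whenever $n\ge n_0(k)$ and $m>k(n+1)$, some subadditive instance has no $\alpha$-EF$k$+ allocation for any $\alpha>\frac12$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reductions}(i), assume $m=k(n+1)+1$. Apply Lemma~\ref{lem:quota} with $s=k$ and $L=8k$, which gives the stated $n_0(k)$. Call a set \emph{full} for agent $i$ if, for some color $\gamma$, it contains at least $\theta(\gamma)$ goods of that color under $\chi_i$. Let $b_i(T)$ be $0$ if $T$ is empty, $2$ if $T$ is full for $i$, and $1$ otherwise. Define
\[
v_i(T)=\max\Bigl\{b_i(T),\ \frac{|T|}{2k}\Bigr\}.
\]
The function $b_i$ is monotone, and it is subadditive because its values on nonempty sets lie in $[1,2]$. A maximum of monotone subadditive functions is again monotone and subadditive.

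Consider any allocation. A poor agent who copies at most $k$ goods has at most $2k$ goods, and hence value at most $2$. If some bundle has more than $8k$ goods, she values it above $4$, and $\alpha$-EF$k$+ fails.

Otherwise, take $i$, $X$ and $\gamma$ from Lemma~\ref{lem:quota}. By (a), $X$ is full for $i$, so $v_i(X)\ge2$. Let $S\subseteq X$ with $|S|\le k$. By (b), $A_i\cup S$ has at most $\theta(\gamma)-1$ goods of color $\gamma$. Its goods of any other color all lie in $A_i$, so there are at most $k$ of them, which is below every quota. Thus $A_i\cup S$ is not full. It has at most $2k$ goods, so $v_i(A_i\cup S)\le1\le\frac12v_i(X)$.
\end{proof}

Together with Proposition~\ref{prop:upper} and Lemma~\ref{lem:reductions}(ii), this gives our main result.

\begin{theorem}\label{thm:threshold}
Let $n\ge n_0(k)$. Every instance with $n$ agents and $m$ goods has an EF$k$+ allocation if and only if $m\le k(n+1)$. The same holds if only submodular valuations are allowed. Consequently, for every constant $K$ and all sufficiently large $n$,
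\[
\kappa(n,m)=\Bigl\lceil\frac m{n+1}\Bigr\rceil\qquad\text{for all }m\le Kn.
\]
\end{theorem}

Next we let $m/n$ grow. The following two theorems show that the behavior of $\kappa$ changes when $m$ has order $n\log n$.

\begin{theorem}\label{thm:growth}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all sufficiently large $n$ and all $m\le\delta n\ln n$,
\[
\kappa(n,m)>(1-\varepsilon)\Bigl(\frac mn-2\Bigr).
\]
\end{theorem}

\begin{proof}
Let $t=\lceil1/\varepsilon\rceil\ge2$ and $\delta=1/(4t^2\ln t)$. We may assume $m\ge2n$. Put
\[
s=\lfloor m/n\rfloor-1,\qquad L=2st,\qquad m'=sn+\lfloor n/2\rfloor\le m.
\]
Apply Lemma~\ref{lem:coloring} to $m'$ goods, with $\Gamma=[t]$ and $\varphi(c,\ell)=c$. Since $s\le\delta\ln n$, we have $q^{tL}=t^{2st^2}\le\sqrt n$. The other factors on the right of the last inequality in~\eqref{eq:large} have product $O(\ln^3n)$. Hence the lemma applies for large $n$. Let $v_i(T)$ be the largest number of goods in $T$ that have the same color under $\chi_i$.

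Fix an allocation and a positive integer $k\le s-s/t$. If some bundle has more than $L$ goods, every agent values it above $2s$. A poor agent reaches at most $s+k\le2s$, so EF$k$+ fails.

Otherwise, there are at least $\lfloor n/2\rfloor/L\ge t$ rich bundles, as $n$ is large. So there are a poor agent $i$ and rich bundles $X_1,\dots,X_t$ such that all goods of $X_c$ have color $c$ under $\chi_i$. Choose a color $c$ that occurs at most $s/t$ times in $A_i$. After $i$ copies at most $k$ goods of $X_c$, she still has at most $s$ goods of each color. Since $v_i(X_c)>s$, EF$k$+ fails again.

Therefore $\kappa(n,m)\ge\kappa(n,m')>(1-1/t)s\ge(1-\varepsilon)(m/n-2)$.
\end{proof}

For the upper bound we allocate at random. The splits that violate EF$k$+ for a given pair of agents form an intersecting family in the sense of \citet{katona1964}, and such families are small. We derive the estimate from the bounded differences inequality \citep{mcdiarmid1989}. It states that if $f:\{0,1\}^r\to\mathbb R$ changes by at most $1$ when one coordinate changes, then for uniform $x$ and $\lambda>0$, each of the events $f(x)\ge\mathbb Ef+\lambda$ and $f(x)\le\mathbb Ef-\lambda$ has probability at most $e^{-2\lambda^2/r}$.

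\begin{theorem}\label{thm:random}
For all $n$ and $m$, we have $\kappa(n,m)\le2\sqrt{\lceil m/n\rceil\ln n}$.
\end{theorem}

\begin{proof}
Let $r=\lceil m/n\rceil$ and $k=\lfloor2\sqrt{r\ln n}\rfloor\ge1$. Add dummy goods so that $m=rn$, and split the goods into $r$ blocks of size $n$. Distribute each block among the agents by an independent, uniformly random bijection.

Fix agents $i\ne j$, and condition on the bundles of all other agents. Two goods of each block remain. We can therefore write $A_j=B(x)$ and $A_i=B(\bar x)$, where a uniform $x\in\{0,1\}^r$ selects one remaining good per block and $\bar x$ is its complement. Let $F$ be the set of those $x$ for which the EF$k$+ condition of $i$ toward $j$ fails.

We claim that any $x,y\in F$ agree in more than $k$ coordinates. Otherwise $S=B(x)\cap B(y)$ has at most $k$ goods. Since $B(y)\subseteq B(\bar x)\cup S$, we get
\[
v_i(B(x))>v_i(B(\bar x)\cup S)\ge v_i(B(y)).
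\]
Exchanging $x$ and $y$ gives the opposite strict inequality, a contradiction.

Suppose $F\ne\emptyset$, and let $f$ be the Hamming distance to $F$. Then $f=0$ on $F$, and by the claim $f\ge k+1$ on $\bar F=\{\bar x:x\in F\}$. If $\mathbb Ef\ge\frac{k+1}2$, apply the lower tail bound to $F$. Otherwise apply the upper tail bound to $\bar F$. As $|F|=|\bar F|$, both cases give
\[
\Pr[x\in F]\le e^{-(k+1)^2/(2r)}\le n^{-2}.
\]
There are fewer than $n^2$ ordered pairs $i\ne j$, so the allocation is EF$k$+ with positive probability.
\end{proof}

Combining these two theorems with Proposition~\ref{prop:upper} and the monotonicity of $\kappa$ in $m$, we obtain the following.

\begin{corollary}\label{cor:growth}
Let $n\to\infty$. If $m/n\to\infty$ and $m=o(n\log n)$, then $\kappa(n,m)=(1-o(1))m/n$. If $m=\Theta(n\log n)$, then $\kappa(n,m)=\Theta(\log n)$. If $m=\omega(n\log n)$, then $\kappa(n,m)$ is $\Omega(\log n)$ and $o(m/n)$.
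\end{corollary}

In all our lower bounds, the envied bundle lacks the goods that would help the envious agent. The last result of this section confirms that this is the only obstacle. Its proof adapts the envy cycle elimination of \citet{lipton2004}.

\begin{proposition}\label{prop:outside}
In every instance, one can compute in polynomial time an allocation and sets $H_1,\dots,H_n\subseteq G$, each of at most one good, such that $v_i(A_i\cup H_i)\ge v_i(A_j)$ for all $i,j\in N$.
\end{proposition}

\section{EFX+}\label{sec:efx}

When $m\le n$, giving each agent at most one good is EFX+. \citet{neoh2025} showed that one further good can destroy exact existence. We determine how much is lost. Here four agents are enough, and their valuations can be very simple.

\begin{proposition}\label{prop:matroid}
When $m>n\ge4$, some matroid-rank instance has no $\alpha$-EFX+ allocation for any $\alpha>\frac12$.
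\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reductions}(i), assume $G=\{g_0,g_1,\dots,g_n\}$. Let $P_i=\{g_0,g_i\}$, and let $v_i(T)$ count how many of the two sets $P_i$ and $G\setminus P_i$ meet $T$. This is the rank function of a partition matroid of rank two.

Suppose that $\mathcal A$ is $\alpha$-EFX+ with $\alpha>\frac12$, and let $U=\{i\in N:v_i(A_i)\le1\}$. For $i\in U$, the bundle $A_i$ lies inside $P_i$ or inside $G\setminus P_i$. A bundle $A_j$ meeting both sets would have $v_i(A_j)=2$ and would contain a good $g$ with $v_i(A_i+g)=1$, which is impossible. Hence, for $i\in U$, every bundle that meets $P_i$ is contained in $P_i$.

Each agent outside $U$ holds at least two goods. So $2(n-|U|)\le n+1$, and $n\ge4$ gives $|U|\ge2$. The bundle containing $g_0$ lies in $\bigcap_{i\in U}P_i=\{g_0\}$. For each $i\in U$, the bundle containing $g_i$ lies in $P_i$ and avoids $g_0$, so it equals $\{g_i\}$. We have found $|U|+1$ singleton bundles. Only agents in $U$ can hold singletons, a contradiction.
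\end{proof}

The matching guarantee comes from a known procedure for approximate EFX: give each agent one good, and then run envy cycle elimination (see, e.g., \citealp{amanatidis2020}).

\begin{proposition}\label{prop:half}
For subadditive valuations, a $\frac12$-EFX+ allocation exists and can be computed in polynomial time.
\end{proposition}

\begin{proof}
Assume $m>n$. First, each agent in turn takes her favorite remaining good. The other goods are then allocated one at a time. Before each of them, we rotate bundles along cycles of envy until some bundle is envied by nobody, and we add the good to that bundle. This takes polynomial time, and no agent's value for her own bundle ever decreases \citep{lipton2004}.

Fix $i$ and $j$. If $A_j=\{g\}$, then $A_j\subseteq A_i+g$ and the condition holds. Otherwise $A_j=Y+h$, where $h$ is the last good added to this bundle. At that moment $Y$ was unenvied, so $v_i(Y)\le v_i(A_i)$. The good $h$ was available when $i$ took her first good, so $v_i(\{h\})\le v_i(A_i)$. By subadditivity, $v_i(A_j)\le2v_i(A_i)\le2v_i(A_i+g)$ for every $g\in A_j$.
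\end{proof}

\begin{theorem}\label{thm:efx}
When $m>n\ge4$, the best factor for EFX+ is $\frac12$ for matroid-rank, submodular and subadditive valuations, and it is $0$ for monotone valuations.
\end{theorem}

\begin{proof}
The first part combines Propositions~\ref{prop:matroid} and~\ref{prop:half}. For the second, replace each $v_i$ in Proposition~\ref{prop:matroid} by its $p$-th power. The new instance admits no factor above $2^{-p}$, and $p$ is arbitrary.
\end{proof}

\section{Approximate EF$k$+}\label{sec:approx}

For subadditive valuations and large $n$, the previous sections already give the complete answer.

\begin{theorem}\label{thm:subadditive}
Let $n\ge n_0(k)$. The best factor for EF$k$+ under subadditive valuations is $1$ if $m\le k(n+1)$, and $\frac12$ otherwise. Under monotone valuations, it is $1$ and $0$, respectively.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} covers $m\le k(n+1)$. For larger $m$, Proposition~\ref{prop:half} gives the factor $\frac12$, and Theorem~\ref{thm:lower} rules out any larger one. Taking powers of the valuations in Theorem~\ref{thm:lower} gives the claim for monotone valuations.
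\end{proof}

For submodular valuations, Lemma~\ref{lem:reductions}(ii) excludes exact EF$k$+ but gives no useful bound on the factor. We obtain one by combining our colorings with a product function of the type used by \citet{mirrokni2008} for welfare maximization.

\begin{theorem}\label{thm:submodular-lower}
Fix $k$ and $\alpha\in(1-\frac1{4k},1]$. For all sufficiently large $n$ and all $m>(2k-1)(n+1)$, some submodular instance has no $\alpha$-EF$k$+ allocation.
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $1-\frac1{4k}+3k\eta<\alpha$, and note that $3k\eta<1$. By Lemma~\ref{lem:reductions}(i), assume $m=(2k-1)(n+1)+1$. Apply Lemma~\ref{lem:quota} with $s=2k-1$ and $L=\lceil4/\eta\rceil$. Define
\[
D_i(T)=\prod_{\gamma\in\Gamma}\max\Bigl\{0,\ 1-\frac{|T\cap\chi_i^{-1}(\gamma)|}{\theta(\gamma)}\Bigr\},\qquad v_i(T)=1-D_i(T)+\eta|T|.
\]
Adding a new good of color $\gamma$ leaves $D_i$ unchanged if the quota of $\gamma$ is already met. Otherwise it lowers $D_i$ by $1/\theta(\gamma)$ times the product of the other factors. This decrease is nonnegative and can only shrink as $T$ grows. Hence $v_i$ is monotone and submodular.

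Consider any allocation. A poor agent who copies at most $k$ goods has fewer than $3k$ goods, and hence value below $2$. If some bundle has more than $L$ goods, she values it above $4$, and $\alpha$-EF$k$+ fails.

Otherwise, take $i$, $X$ and $\gamma$ from Lemma~\ref{lem:quota}. By (a), $D_i(X)=0$, so $v_i(X)\ge1$. Let $y$ be the number of goods of color $\gamma$ in $A_i$. By (b), $\theta(\gamma)\ge y+2k$. Let $S\subseteq X$ with $|S|\le k$. The factor of $\gamma$ in $D_i(A_i\cup S)$ is at least $1-\frac{y+k}{y+2k}=\frac k{y+2k}$. There are at most $2k-1-y$ goods of other colors in $A_i\cup S$, and every quota is at least $2k$. The other factors therefore have product at least $1-\frac{2k-1-y}{2k}=\frac{y+1}{2k}$. Thus
\[
D_i(A_i\cup S)\ge\frac{y+1}{2(y+2k)}\ge\frac1{4k},
\]
and $v_i(A_i\cup S)\le1-\frac1{4k}+3k\eta<\alpha\,v_i(X)$.
\end{proof}

Any submodular instance with a factor below $1-\frac1{4k}$ would also be a counterexample to EFX, by the next result.

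\begin{proposition}\label{prop:fromefx}
For submodular valuations, every EFX allocation is $(1-\frac1{4k})$-EF$k$+.
\end{proposition}

\citet{cui2026} proved that every monotone instance with $m\le n+4$ has an EFX allocation. Hence, for $m-n\in\{2,3,4\}$, the best factor for EF1+ under submodular valuations tends to $\frac34$ as $n\to\infty$.

Finally, for submodular valuations, logarithmically many copies give a factor close to $1$ for every $m$. We use the following concentration bound (see \citealp{vondrak2010}). Let $f$ be nonnegative, monotone and submodular, with marginal values at most $\beta>0$. Let $R$ contain each element independently, and put $\mu=\mathbb Ef(R)$. For $\lambda\in(0,1)$, each of the events $f(R)\ge(1+\lambda)\mu$ and $f(R)\le(1-\lambda)\mu$ has probability at most $e^{-\lambda^2\mu/(3\beta)}$.

\begin{theorem}\label{thm:submodular-upper}
Let $\varepsilon\in(0,1)$ and $k\ge12\varepsilon^{-2}\ln(2n^2)$. Every submodular instance with $n$ agents has a $(1-\varepsilon)$-EF$k$+ allocation.
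\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper}, assume $m>kn$. Run $k$ rounds in which each agent in turn takes a remaining good of largest marginal value to her. Let $B_i$ be the set that agent $i$ takes, and put $\beta_i=v_i(B_i)/k$. A leftover good $g$ was available at each of her turns. By submodularity, each of her $k$ gains is therefore at least $v_i(B_i+g)-v_i(B_i)$. So this marginal value is at most $\beta_i$.

Give each leftover good to an independent, uniformly random agent. Let $R_i$ be the set that $i$ receives in this way, and let $A_i=B_i\cup R_i$. Fix $i\ne j$, and define $f(R)=v_i(B_i\cup B_j\cup R)$ on sets of leftover goods. This function is monotone and submodular, with marginal values at most $\beta_i$. The variables $f(R_i)$ and $f(R_j)$ have the same mean $\mu\ge v_i(B_i)=k\beta_i$.

If $\beta_i=0$, then $f$ is constant. Otherwise we apply the concentration bound with $\lambda=\varepsilon/2$. In both cases, with probability at least $1-2e^{-\varepsilon^2k/12}\ge1-n^{-2}$,
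\[
v_i(A_i\cup B_j)=f(R_i)\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\,f(R_j)\ge(1-\varepsilon)\,v_i(A_j).
\]
Since $B_j\subseteq A_j$ and $|B_j|=k$, a union bound over the ordered pairs finishes the proof.
\end{proof}

\section{Conclusion}

For monotone valuations, removing one good from the envied bundle always suffices, and so does adding one good from anywhere. Adding goods from the envied bundle behaves differently. With many agents and bounded $m/n$, the number of copies needed is exactly $\lceil m/(n+1)\rceil$, and with fewer copies the best guarantee for subadditive valuations is $\frac12$.

When $m$ is much larger than $n\log n$, our bounds on $\kappa(n,m)$ are $\Omega(\log n)$ and $O(\sqrt{(m/n)\log n})$. We do not know whether $\kappa(n,m)$ is bounded for fixed $n\ge3$, or even whether three agents always have an EF1+ allocation. Theorem~\ref{thm:submodular-upper} gives a logarithmic bound for approximate fairness, and we expect the same for the exact notion.

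\begin{conjecture}
$\kappa(n,m)=O(\log n)$, uniformly in $m$.
\end{conjecture}

It also remains open whether every submodular instance has a $(1-\frac1{4k})$-EF$k$+ allocation.

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:reductions}}

(i) The enlarged valuations are $T\mapsto v_i(T\cap G)$. They inherit the defining inequalities of each class. Intersecting all bundles and all copied sets with $G$ changes no value and enlarges no copied set. So every required fairness inequality continues to hold.

(ii) Let $r_i(T)$ be the number of distinct values of $v_i$ that are smaller than $v_i(T)$. Define
\[
u_i(T)=(m+1)\,r_i(T)+|T|,\qquad v_i'(T)=1-2^{-u_i(T)}.
\]
Then $u_i(\emptyset)=0$, and $u_i$ increases by at least $1$ whenever a good is added. For $S\subsetneq T$ and $g\notin T$, it follows that
\[
v_i'(S+g)-v_i'(S)\ge2^{-u_i(S)-1}\ge2^{-u_i(T)}\ge v_i'(T+g)-v_i'(T).
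\]
So $v_i'$ is monotone and submodular. Moreover, $v_i(X)>v_i(Y)$ implies $v_i'(X)>v_i'(Y)$. A violation of EF$k$+ consists only of strict comparisons of this kind, so every violation persists. \qed

\section{Omitted Proofs from Section~\ref{sec:efk}}

\subsection{Proof of Proposition~\ref{prop:outside}}

We maintain a partial allocation and sets $H_i$ of at most one good. Writing $t_i=v_i(A_i\cup H_i)$, the invariant is that $v_i(A_j)\le t_i$ for all $i$ and $j$. It holds initially, when all these sets are empty. Fix an unallocated good $g$, and repeat the following step until $g$ is placed.

If some $j$ satisfies $v_i(A_j+g)\le t_i$ for all $i\in N$, add $g$ to $A_j$. No $t_i$ decreases, so the invariant is preserved.

Otherwise, for each $j$ choose an agent $\sigma(j)$ with $v_{\sigma(j)}(A_j+g)>t_{\sigma(j)}$. The map $\sigma:N\to N$ has a cycle, possibly of length one. Simultaneously for all $j$ on this cycle, give $A_j$ to agent $\sigma(j)$ and set $H_{\sigma(j)}=\{g\}$. The collection of bundles is unchanged. The value $t_i$ strictly increases for each agent on the cycle and stays the same for the others. So the invariant is again preserved.

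While $g$ waits, the collection of bundles stays fixed. Each increase of $t_i$ therefore moves it to one of at most $n$ numbers $v_i(A_j+g)$. Hence $g$ is placed after at most $n^2$ rotations. Once all goods are placed, the invariant is the desired conclusion. \qed

\section{Omitted Proofs from Section~\ref{sec:approx}}

\subsection{Proof of Proposition~\ref{prop:fromefx}}

Fix $i\ne j$, and let $\ell=|A_j|$. If $\ell\le k$, agent $i$ copies all of $A_j$. So assume $\ell>k$. Submodularity gives
\[
\sum_{g\in A_j}\bigl(v_i(A_j)-v_i(A_j\setminus\{g\})\bigr)\le v_i(A_j).
\]
Applying EFX to a good with the smallest term yields $v_i(A_i)\ge(1-\frac1\ell)v_i(A_j)$.

Now add the goods of $A_j$ to $A_i$ one at a time, always choosing a good of largest marginal value. By submodularity, the successive gains are nonincreasing. The set $S$ of the first $k$ goods thus collects at least a fraction $z=k/\ell$ of the total gain. Hence
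\[
v_i(A_i\cup S)\ge(1-z)\,v_i(A_i)+z\,v_i(A_i\cup A_j)\ge\Bigl(1-\frac{z(1-z)}k\Bigr)v_i(A_j)\ge\Bigl(1-\frac1{4k}\Bigr)v_i(A_j),
\]
as required. \qed

\end{document}
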